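# A Doubly Exponential Lower Bound for the Viscosity Inertial Projection and Contraction Method, and the Hardness of Locating Planar Steiner Points under a Given Topology

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jolaoso and Aphane introduced a strongly convergent viscosity inertial projection and contraction method and tested it on shortest planar networks with a given full Steiner topology. We show that strong convergence cannot be made efficient on this problem. We construct instances with $N$ distinct, polynomially bounded integer terminals and a unique solution on which the method stalls. Started at the origin, with parameter bounds independent of $N$, it removes only a vanishing fraction of the error in the Steiner points during $2^{2^{N/4-1}}$ iterations. On all instances of this kind, a standard parameter choice reaches distance one within $2^{2^{O(N)}}$ iterations. We also give an obstruction for every algorithm. For each fixed $c<1/2$, estimating one coordinate of one Steiner point within $c$ times the diameter of the terminals is at least as hard as the square-root sum problem and as identity testing for arithmetic formulas. This holds in the plane, with unit weights, distinct terminals and a unique solution. For $c=1/2$ the task is trivial.

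**Keywords:** variational inequalities; projection and contraction method; strong convergence; lower bound; Steiner topology; square-root sum

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space and let $A$ be an operator on that space. The variational inequality problem is to

$$\text{find } u^*\in\Omega \quad\text{such that}\quad \langle Au^*,u-u^*\rangle\ge0\quad\forall u\in\Omega. \tag{1}$$

He [1] introduced a projection and contraction method for (1). Cai, Gu and He [2] proved an $O(1/t)$ rate for the gap of its averaged iterates when $A$ is monotone and Lipschitz. Jolaoso and Aphane [3] added inertia, an Armijo search, a viscosity step and split fixed point constraints. Their main theorem gives strong convergence for pseudomonotone operators, without a rate.

No rate in distance can hold on the whole class, since $A$ may be arbitrarily flat. One may still hope for a useful rate on structured problems with small integer data. We study this question on the problem behind Example 2 of [3].

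A *full Steiner topology* on $N\ge3$ terminals in $\mathbb R^2$ is a tree that has the terminals as leaves and $N-2$ inner vertices of degree three, the Steiner points. If $x$ lists the positions of the Steiner points, the length of the tree is

$$F(x)=\sum_e\|(Ex-b)_e\|. \tag{2}$$

Here $E$ is the incidence matrix and $b$ contains the terminals. Let $\mathcal B$ be the product of one unit disc for each edge. Minimizing $F$ is equivalent to (1) with

$$A(x,z)=(E^Tz,\;b-Ex),\qquad \Omega=\mathbb R^{2N-4}\times\mathcal B. \tag{3}$$

The linear part of $A$ is skew-symmetric. Its norm is at most $\sqrt6$, because Steiner points have degree three.

Xue and Ye [4] approximate the minimum *length* within $\epsilon$ using a number of arithmetic operations polynomial in $N$ and $\log(\mathrm{diam}/\epsilon)$, where $\mathrm{diam}$ is the diameter of the terminals. Hwang and Weng [5] find the network in $O(N^2)$ operations when its junctions have degree at most three. Bajaj [6] showed that an optimal junction of higher degree need not be expressible by radicals. The hardness results for Euclidean Steiner trees [7,8] concern the problem in which the topology must be chosen.

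These works leave open how hard it is to get near the minimizer $x^*$ of (2), which is what strong convergence promises. We prove the following.

- On instances with $N$ distinct, polynomially bounded integer terminals and a unique minimizer, the method of [3] can need $2^{2^{N/4-1}}$ iterations to halve its initial error (Theorem 1). We take identity fixed point mappings, start at the origin, and allow any parameters whose bounds do not depend on $N$.
- On such instances, $2^{2^{O(N)}}$ iterations suffice to reach distance one with a standard parameter choice (Theorem 2).
- For fixed $c<1/2$, estimating a coordinate of a Steiner point within $c\cdot\mathrm{diam}$ is at least as hard as finding the sign of a formula built from rational constants, additions and squarings (Theorem 3). The terminals are distinct integer points written in binary. Hardness for the square-root sum problem and for formula identity testing follows (Corollary 1).

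Several ideas come from earlier work. Etessami and Yannakakis [9] separated nearly solving a problem from being near a solution, and they amplified tiny arithmetic differences into constant displacements of Nash equilibria. Repeated squaring in convex programs goes back to Khachiyan; see [10]. Tarasov and Vyalyi [11] simulated arithmetic circuits by semidefinite programs.

Those constructions choose their own constraints and reuse variables. Here we may choose only the terminals and a tree, and every edge has weight one. Our new device is a nearly straight path under small transverse loads. It adds the loads by the law of the lever, and a kink at its end squares the sum.

## 2. Preliminaries

A *network* is a finite tree whose leaves are fixed points of $\mathbb R^2$ and whose other vertices are free. A *placement* gives positions to the free vertices. Edges may cross, overlap or have length zero.

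A *force system* assigns to each oriented edge $PQ$ a vector $z_{PQ}=-z_{QP}$ with $\|z_{PQ}\|\le1$, so that $\sum_Qz_{PQ}=0$ at every free vertex $P$. It *certifies* a placement if $\langle z_{PQ},Q-P\rangle=\|Q-P\|$ on every edge.

**Lemma 1.** *A placement is shortest if and only if some force system certifies it. That system then certifies every shortest placement. In particular, an edge with $\|z_{PQ}\|<1$ has length zero in every shortest placement.*

**Proof.** The first statement is the condition $0\in\partial F$. For a force system, the sum of $\langle z_{PQ},Q-P\rangle$ over the edges does not depend on the placement, and each term is at most the length of its edge. □

**Lemma 2.** *Let a network with free vertices of degree three or six have a unique shortest placement. Suppose that, for a certifying force system, the edges at each vertex of degree six form three pairs whose resultants have norm less than one. Replace each such vertex by a centre joined to three new vertices, each carrying one pair. The resulting full Steiner topology has a unique shortest placement, in which the four new vertices lie at the position of the old one.*

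**Proof.** Give each new edge the force that balances its pair. The centre is balanced because the three resultants sum to zero. By Lemma 1 the collapsed placement is shortest, and every shortest placement is collapsed. □

**Lemma 3** ([12]). *Let $B$ be $L_B$-Lipschitz and $\sigma_B$-strongly monotone, let $0<\xi<2\sigma_B/L_B^2$, and put $\bar\tau=1-\sqrt{1-\xi(2\sigma_B-\xi L_B^2)}$. Then $I-t\xi B$ is $(1-t\bar\tau)$-Lipschitz for $0\le t\le1$.*

**Lemma 4** ([13], Theorem 1 with degree two). *Let a nonempty compact subset of $\mathbb R^n$, $n\ge2$, be defined by $m$ polynomial equations and non-strict inequalities. Suppose that these polynomials and a polynomial $g$ have degree at most two and integer coefficients of modulus at most $H_0$. If the minimum of $g$ on the set is positive, then it is at least*

$$\big(2^{4+n/2}\max\{H_0,\,2n+2m\}\big)^{-n4^n}.$$

**Definition 1.** A *square formula* is a rooted tree with a nonzero rational coefficient on each edge. A leaf has value $1$. A node $v$ with children $v_1,\dots,v_m$ and coefficients $c_1,\dots,c_m$ has value

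$$V_v=\sum_jc_jV_{v_j}^2.$$

The value $V$ of the formula is that of its root. The formula is *normal* if $V\neq0$, all leaves have the same depth $r\ge1$, and at each node the $|c_j|$ are distinct with sum less than one.

Rational constants are square formulas. Sums, rational multiples and squares of square formulas are again square formulas, with only an additive increase in the number of nodes. If the depth is $r$ and the coefficients have common denominator $Q$, induction on the depth gives

$$Q^{2^r-1}V\in\mathbb Z. \tag{4}$$

**Lemma 5.** *A square formula can be changed in polynomial time into a normal one whose value is positive exactly when the original value is positive.*

**Proof.** Subtract $(2Q)^{-2^r}$. By (4), the value becomes nonzero and positivity is unaffected. Using $1=1^2$, extend the leaves until they have equal depth and each is an only child.

Next work downwards from the root. At a node with $m\ge2$ children, choose $k_j\in\{1,\dots,m\}$ so that the numbers $|c_j|/k_j^2$ are distinct. Divide $c_j$ by $k_j^2$ and multiply the coefficients at $v_j$ by $k_j$. This preserves the value of the node.

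Finally, multiply all coefficients by one small positive rational. Since the leaves have equal depth, this multiplies $V$ by a positive number. □

## 3. Results

We state the method of [3] with $T=U=D=I$, a choice covered by its main theorem.

> **Algorithm 1.** Let $f$ be a $k$-contraction, let $B,\xi,\bar\tau$ be as in Lemma 3, and let $\nu\ge0$ satisfy $\chi:=\bar\tau-\nu k>0$. Choose $\eta\in(0,2)$, $\rho,\vartheta\in(0,1)$ and points $u_0,u_1$. Choose $\delta_j,\theta_j,\tau_j\in(0,1)$ with $\delta_j+\theta_j\le1$ and $\tau_j=o(\delta_j)$.
>
> **Step 1.** Put $w_j=u_j+\alpha_j(u_j-u_{j-1})$, where $\alpha_j\ge0$ and $\alpha_j\|u_j-u_{j-1}\|\le\tau_j$.
>
> **Step 2.** Put $y_j=P_\Omega(w_j-\beta_jAw_j)$, where $\beta_j$ is the largest of $1,\rho,\rho^2,\dots$ with $\beta_j\|Aw_j-Ay_j\|\le\vartheta\|w_j-y_j\|$.
>
> **Step 3.** If $w_j=y_j$, put $\hat u_j=w_j$. Otherwise put
> $$\Theta_j=w_j-y_j-\beta_j(Aw_j-Ay_j),\qquad\gamma_j=\frac{\langle w_j-y_j,\Theta_j\rangle}{\|\Theta_j\|^2},\qquad\hat u_j=w_j-\eta\gamma_j\Theta_j.$$
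>
> **Step 4.** Put $u_{j+1}=\delta_j\nu f(u_j)+\theta_ju_j+((1-\theta_j)I-\delta_j\xi B)\hat u_j$.

The inequality $\delta_j+\theta_j\le1$ is used in the boundedness proof of [3]. The other restrictions imposed there are not needed for our lower bound. We write $x_j$ for the Steiner point part of $u_j$ and measure the parameters by

$$\Gamma=1+\|u_1\|+\frac{\sup_j(\tau_j/\delta_j)+\|\nu f(0)-\xi B0\|+\nu k+\xi L_B}{\chi}.$$

We now construct a network that evaluates a formula.

**Construction.** Fix a normal formula of depth $r$, integers $h,L\ge1$ and a number $\varepsilon>0$. Below each leaf attach a path of $h$ further nodes, with all coefficients $1/2$. The old leaf and its path form a *staircase*. Number the levels from $0$ at the new leaves to $h+r$ at the root.

Each node $v$ receives a base point $p_v$, an orthonormal frame $(d_v,n_v)$ and a positive integer scale $\lambda_v$. The scale is constant along each staircase. The root has base point $(1,0)$, frame $(e_1,e_2)$ and scale $1$. A child $v_j$ of $v$ has

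$$p_{v_j}=p_v-(1-|c_j|)\lambda_vd_v,\qquad d_{v_j}=\operatorname{sgn}(c_j)\,n_v,\qquad n_{v_j}=d_v.$$

Each node $v$ other than the root has a free vertex $X_v$, called its *hub*. The hub is joined to the three terminals $p_v+\lambda_vd_v$ and $p_v\pm2\lambda_vd_v$.

The *string* of $v$ is a path that starts at the terminal $p_v-\lambda_vd_v$, visits the hubs of the children in order of increasing $|c_j|$, and ends at $X_v$. There are two exceptions:

- At level $0$, the starting terminal is moved by $\varepsilon\lambda_vn_v$.
- The string of the root ends at the terminal $(L,0)$.

Call this network $\mathcal N(L)$, and let $a=(a_1,a_2)$ be the position of the hub adjacent to $(L,0)$. Every hub has degree six. Its edges form three pairs: the two on its parent's string, the two leading to $p_v\pm2\lambda_vd_v$, and the remaining two. In the *base placement* $X_v=p_v$ with $\varepsilon=0$, the edges of each pair point in opposite directions.

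The scales can be chosen to make the terminals distinct. Take $\varepsilon=0$ and set the terminal $(L,0)$ aside. In suitable coordinates, a staircase has base points $(i/2,i/2)$ and $((i+1)/2,i/2)$, and terminals

$$(i/2,\ i/2+l),\qquad((i+1)/2+l,\ i/2),\qquad l=\pm1,\pm2.$$

These terminals differ from each other and from the base points. Choose the scales from the root downwards, treating each staircase as one unit. A pair consisting of an old and a new terminal excludes at most one value of the new scale. So scales bounded by the square of the number of terminals suffice.

Let $K\ge2$ bound the number of vertices, the scales, $L$, and the reciprocals of the edge lengths in the base placement. In Lemmas 6 and 7, constants in $O(\cdot)$ are at most a fixed power of $K$. We call $\varepsilon$ *small* if $\varepsilon\le K^{-c_0}$ for a sufficiently large absolute constant $c_0$.

At a shortest placement, define

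$$q_v=\frac{\langle X_v-p_v,n_v\rangle}{\lambda_v},\qquad q_{\rm root}=\frac{La_2}{3\|a-(L,0)\|}.$$

Let $Q_t$ be the largest $|q_v|$ at level $t$. Let $M_t$ be the largest distance of a vertex of a string of level at least $t$ from the base line of that string, and put $M_{h+r+1}=0$. A hub of level $t$ is thus displaced by at most $M_t$ along $n_v$ and by at most $M_{t+1}$ along $d_v$.

**Lemma 6.** *For small $\varepsilon$, the network $\mathcal N(L)$ has a unique shortest placement. It lies within $O(\varepsilon)$ of the base placement, and all pair resultants are $O(\varepsilon)$. At level $0$ we have $q_v\ge\varepsilon/4$. Moreover, there is $C\ge1$, bounded by a fixed power of $K$, such that $M_0\le C\varepsilon$ and, for $v$ at level $t\ge1$,*

$$M_t\le CM_{t-1}^2,\qquad M_t\le C\,(Q_{t-1}^2+M_{t-1}^3), \tag{5}$$

$$\Big|q_v-\tfrac12\sum_jc_jq_{v_j}^2\Big|\le CM_{t-1}^3. \tag{6}$$

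**Proof.** For $\varepsilon=0$ the base placement is in equilibrium. The Hessian form of an edge is the squared relative transverse displacement of its ends, divided by its length. Each coordinate of a hub is transverse to its own string or to its parent's, and every string starts at a terminal. Hence the Hessian of the total length is bounded below by a fixed negative power of $K$.

The third derivatives are $O(1)$ nearby, and moving the terminals changes the gradient by $O(\varepsilon)$. So, for small $\varepsilon$, the convex length function has a unique minimizer within $O(\varepsilon)$ of the base placement. This also gives the bounds on $M_0$ and on the resultants.

Consider the string of a node $v$ at level $t$ with $m$ children. Let $\ell_0,\dots,\ell_m$ be the lengths of its edges, and let $\phi_0,\dots,\phi_m$ be the $n_v$-components of their unit directions. Let $\sigma_j$ be the $n_v$-component of the force on $X_{v_j}$ from its four edges off this string. Let $\zeta_v$ be the $n_v$-component of the force on $X_v$ from its parent's string, with $\zeta_v=0$ at the root.

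A unit vector with transverse component $\psi$ has longitudinal component $\pm(1-\psi^2/2+O(\psi^4))$. The leading terms cancel in pairs, so

$$\sigma_j=O(M_{t-1}^2),\qquad\zeta_v=O(M_{t+1}^2).$$

Equilibrium along $n_v$ gives

$$\phi_i=\phi_m+\sum_{j>i}\sigma_j,\qquad\phi_m=\zeta_v-\omega_vq_v,\qquad\omega_v=2+O(M_t). \tag{7}$$

Here $\omega_v$ is $\lambda_v$ times the sum of the reciprocal distances from $X_v$ to its three terminals. The last two relations are omitted at the root.

Adding the transverse increments along the string gives

$$\sum_i\ell_i\phi_i=\begin{cases}\lambda_v(q_v-\varepsilon),&t=0,\\ \lambda_vq_v,&0<t<h+r,\\ 0,&t=h+r.\end{cases} \tag{8}$$

For $t=0$, these equations yield $q_v=\varepsilon/3+O(\varepsilon^2)$.

For $t\ge1$, substitute (7) into (8). Away from the root, the coefficient of $q_v$ is $\lambda_v+\omega_v\sum_i\ell_i\ge1$. At the root, the coefficient of $\phi_m$ is $\sum_i\ell_i\ge1$. Therefore

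$$\text{all }\phi_i\text{ and all transverse displacements on the string are }O\big(\max_j|\sigma_j|+|\zeta_v|\big). \tag{9}$$

This proves the first inequality in (5).

Now let $v$ be any node other than the root. By (7), the last edge of its string has transverse component $-2q_v+O(M_t^2)$. Its three terminal edges have transverse components $-q_v$, $-q_v/2$ and $-q_v/2$, up to $O(M_t^2)$. The total force of these four edges along $d_v$ is therefore

$$-(1-2q_v^2)+\Big(1-\frac{q_v^2}2\Big)+\Big(1-\frac{q_v^2}8\Big)-\Big(1-\frac{q_v^2}8\Big)+O(M_t^3)=\frac32q_v^2+O(M_t^3).$$

Applied to the children of a node at level $t$, this says

$$\sigma_j=\tfrac32\operatorname{sgn}(c_j)\,q_{v_j}^2+O(M_{t-1}^3). \tag{10}$$

Together with (9) and $M_{t+1}=O(M_{t-1}^4)$, it gives the second inequality in (5).

Finally, each $\ell_i$ differs from its base value by $O(M_{t-1})$, while $\phi_i=O(M_{t-1}^2)$. Away from the root, (7) and (8) thus give

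$$q_v=\phi_m+\sum_j|c_j|\sigma_j+O(M_{t-1}^3),\qquad\phi_m=-2q_v+O(M_{t-1}^3).$$

At the root they give $0=L\phi_m+\sum_j|c_j|\sigma_j+O(M_{t-1}^3)$, and $L\phi_m=-3q_{\rm root}$ by definition. In both cases $3q_v=\sum_j|c_j|\sigma_j+O(M_{t-1}^3)$, and (6) follows from (10). □

At the lowest levels, the relative errors in (6) are too large for exact arithmetic. The next lemma shows that all staircases make almost the same error, so that it acts only as a common scale factor.

**Lemma 7.** *Let $\varepsilon$ be small and suppose $3^r2^{-2^h}\le|V|$. Then $a_2$ has the sign of $V$, and*

$$|V|\,\varepsilon^{2^{h+r+1}}\le|a_2|\le\varepsilon\,2^{-2^{h+r}}.$$

**Proof.** By (5), $CM_t\le(C^2\varepsilon)^{2^t}$. For small $\varepsilon$, it follows that

$$M_t\le\varepsilon\,2^{-2^t}\qquad(t\ge1). \tag{11}$$

This gives the upper bound. We may also assume $C(16C)^2M_0\le1/8$.

*The staircases.* We claim that $M_t\le16CQ_t$ for $t\le h$. This holds at $t=0$. If it holds at $t-1$, then $CM_{t-1}^3\le Q_{t-1}^2/8$. The staircase coefficients are $1/2$, so (6) and (5) give

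$$Q_t\ge Q_{t-1}^2/8,\qquad M_t\le2CQ_{t-1}^2\le16CQ_t.$$

The claim follows, and also $Q_h\ge(\varepsilon/32)^{2^h}$. Let $\mu$ be one of the numbers $q_v$ at level $h$ with $|\mu|=Q_h$.

Describe each staircase in the frame and scale of its top node $v$. In these coordinates all staircases have the same terminals. Let $y_0$ be the $d_v$-coordinate of the top hub, and let $\mathbf y$ list the other hub coordinates. Let $\Psi(\mathbf y,y_0)$ be the total length of the strings and terminal edges of the staircase.

We have $y_0=O(M_{h+1})$. Equilibrium gives $\nabla_{\mathbf y}\Psi=O(M_{h+1}^2)$, since the only outside force on these coordinates is $\zeta_v$. As in Lemma 6, near the base placement $\Psi$ is strongly convex in $\mathbf y$ and has a Lipschitz gradient. So the vectors $\mathbf y$ of any two staircases differ by $O(M_{h+1})=O(\mu^2)$. In particular,

$$q_v=\mu+O(\mu^2)\qquad\text{for every }v\text{ at level }h. \tag{12}$$

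*The formula.* Put $\mu_0=\mu$ and $\mu_{i+1}=\mu_i^2/2$. Let $\mathcal E_i$ be the largest value of $|q_v/\mu_i-V_v|$ at level $h+i$, where $V_v$ is the value in the original formula. Normality gives $|V_v|\le1$, and (12) gives $\mathcal E_0=O(|\mu|)$.

Suppose that $\mathcal E_i\le1$ and $M_{h+i}\le16C|\mu_i|$. Then $Q_{h+i}\le2|\mu_i|$, so (5) and (6) give

$$M_{h+i+1}\le5C\mu_i^2\le16C\mu_{i+1},\qquad\mathcal E_{i+1}\le3\mathcal E_i+O(|\mu|).$$

The implied constant does not depend on $i$. By induction and (11),

$$\mathcal E_i\le3^i\,O(|\mu|)\le\tfrac12\,3^i2^{-2^h}\le\tfrac12|V|\qquad(0\le i\le r).$$

Hence $q_{\rm root}$ has the sign of $V$, and

$$|q_{\rm root}|\ge\tfrac12|V|\mu_r\ge\tfrac12|V|(\varepsilon/64)^{2^{h+r}}.$$

Since $|a_2|\ge|q_{\rm root}|/K^2$, the lower bound follows for small $\varepsilon$. □

For $n\ge3$, let $\mathcal S_n(L)$ be the network of the formula $\frac12\cdot1^2$ with $h=n-1$ and all scales one. It has $4n+2$ terminals. Those other than $(L,0)$ are distinct, have norm $O(n)$ and have abscissa less than $3$. Lemma 7 gives

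$$0<a_2\le\varepsilon\,2^{-2^n}. \tag{13}$$

We return to Algorithm 1. Put $F^*=\min F$ and $\mathcal L(x,z)=\langle z,Ex-b\rangle$. Let $z^*$ be a certifying force system, so that $\mathcal L(x,z^*)=F^*$ for every $x$.

**Lemma 8.** *Apply Algorithm 1 to (3). Let $\bar u=(\bar x,z^*)$ and $\Delta=F(\bar x)-F^*$. If $w_j\ne y_j$, then $(1+\vartheta^2)^{-1}\le\gamma_j\le1$ and*

$$\|\hat u_j-\bar u\|^2\le\|w_j-\bar u\|^2-\eta(2-\eta)\gamma_j\|w_j-y_j\|^2+4\Delta.$$

**Proof.** Put $d=w_j-y_j$. Skew-symmetry and the line search give

$$\langle d,\Theta_j\rangle=\|d\|^2,\qquad\|d\|^2\le\|\Theta_j\|^2\le(1+\vartheta^2)\|d\|^2.$$

This bounds $\gamma_j$. Write $y_j=(x,z)$. For every $u=(x',z')\in\Omega$, the projection inequality gives

$$\langle\Theta_j,y_j-u\rangle\ge\beta_j\langle Ay_j,y_j-u\rangle=\beta_j\big(\mathcal L(x,z')-\mathcal L(x',z)\big). \tag{14}$$

For $u=\bar u$ the right side is at least $-\Delta$. So $\langle\Theta_j,w_j-\bar u\rangle\ge\|d\|^2-\Delta$. Expanding $\|w_j-\eta\gamma_j\Theta_j-\bar u\|^2$ completes the proof. □

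We can now prove the lower bound.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every $n\ge3$ there is a full Steiner topology on $N=4n+4$ distinct points of $\mathbb Z^2$, with coordinates at most $N^{C_0}$ in modulus and a unique shortest placement $x^*$, such that $\|x^*\|\ge n^3$ and every run of Algorithm 1 satisfies*

$$\|x_j-x^*\|\ge\big(1-C_0\Gamma N^{-3/2}\big)\|x^*\|\qquad\text{for }1\le j\le2^{2^n}.$$

**Proof.** Take $\mathcal S_n(L)$ with $L=n^3$. Choose $\varepsilon$ small, with $1/\varepsilon$ an even integer bounded by a fixed power of $n$. Subdivide the edge from $a$ to $(L,0)$ by a vertex $Y$. Join $Y$ to a new vertex $Z$, and join $Z$ to new terminals $(3,0)$ and $(L+1,0)$.

By the triangle inequality, the new length is at least the minimum length of $\mathcal S_n(L)$ plus $L-2$. Equality requires optimal hubs and a point $Y=Z$ lying on both $[a,(L,0)]$ and $[(3,0),(L+1,0)]$. Since $a_2>0$, this point is $(L,0)$. The shortest placement is therefore unique, and it is certified with zero force on $YZ$.

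Move $Y$ and $Z$ to $(3,0)$, keeping the hubs fixed. Since $a_1\le1$, the length increases by

$$\|a-(3,0)\|+(L-3)-\|a-(L,0)\|\le\sqrt{(3-a_1)^2+a_2^2}-(3-a_1)\le a_2^2/4.$$

Apply Lemma 2 and multiply all coordinates by $1/\varepsilon$. This gives the required integer instance, with $\|x^*\|\ge n^3/\varepsilon$. Let $\bar x$ be the modified placement and put $\bar u=(\bar x,z^*)$. Then $\|\bar u\|=O(n^{3/2}/\varepsilon)$ with an absolute constant, and (13) gives $2\sqrt\Delta\le2^{-2^n}$.

Put $\varrho_j=\|u_j-\bar u\|$. By Step 1 and Lemma 8, $\|\hat u_j-\bar u\|\le\varrho_j+\tau_j+2\sqrt\Delta$. Lemma 3 with $t=\delta_j/(1-\theta_j)$ now gives

$$\begin{aligned}\varrho_{j+1}&\le\delta_j\|\nu f(\bar u)-\xi B\bar u\|+(\delta_j\nu k+\theta_j)\varrho_j+(1-\theta_j-\delta_j\bar\tau)(\varrho_j+\tau_j+2\sqrt\Delta)\\&\le(1-\chi\delta_j)\varrho_j+\chi\delta_j\,\Gamma(1+\|\bar u\|)+2\sqrt\Delta.\end{aligned}$$

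Also $\varrho_1\le\Gamma(1+\|\bar u\|)$. By induction, $\varrho_j\le\Gamma(1+\|\bar u\|)+2j\sqrt\Delta$. For $j\le2^{2^n}$ we obtain

$$\|x_j\|\le2\Gamma(1+\|\bar u\|)\le C_0\Gamma N^{-3/2}\|x^*\|.\qquad\square$$

The doubly exponential order cannot be increased.

**Theorem 2.** *Consider a full Steiner topology on $N$ points of $\mathbb Z^2$ with coordinates at most $H\ge1$ in modulus and a unique shortest placement $x^*$. Run Algorithm 1 with*

$$u_1=0,\quad\alpha_j=\nu=0,\quad\xi B=I,\quad\eta=1,\quad\rho=\vartheta=\theta_j=\tfrac12,\quad\delta_j=\tfrac1{j+1}.$$

*There is an absolute constant $C_1$ such that:*

*(i) for every $J\ge3$, some $j<2J$ satisfies $F(x_j)-F^*\le C_1H^2N/\sqrt J$;*

*(ii) some $j\le(NH)^{2^{C_1N}}$ satisfies $\|x_j-x^*\|<1$.*

**Proof.** All constants in this proof are absolute. Projection onto the convex hull of the terminals does not lengthen any edge, so the optimal Steiner points lie in that hull. Thus $u^*=(x^*,z^*)$ has norm $R\le2H\sqrt N$.

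Put $\varrho_j=\|u_j-u^*\|$. Lemma 8 with $\Delta=0$ and convexity give

$$\varrho_{j+1}^2\le(1-\delta_j)\varrho_j^2+\delta_jR^2-\tfrac45\big(\tfrac12-\delta_j\big)\|u_j-y_j\|^2.$$

Hence $\varrho_j\le R$. Summing over $J\le j<2J$ yields an index with $\|u_j-y_j\|^2\le10R^2/J$.

The line search gives $\beta_j\ge1/8$. Write $y_j=(x,z)$. In (14), take $x'=x^*$ and choose $z'$ with $\mathcal L(x,z')=F(x)$. Then

$$F(x)-F^*\le8\|\Theta_j\|\,\|y_j-(x^*,z')\|=O(H^2N/\sqrt J).$$

Since $F$ is $O(\sqrt N)$-Lipschitz, (i) follows.

For (ii), consider the system in the variables $x,x',z,\ell,\ell'$:

$$\ell_e^2=\|(Ex-b)_e\|^2,\qquad\ell_e'^2=\|(Ex'-b)_e\|^2,\qquad\ell_e,\ell_e'\ge0,$$

$$(Ex'-b)_e=\ell_e'z_e,\qquad\|z_e\|^2\le1,\qquad E^Tz=0,\qquad\|x-x'\|^2=1.$$

By Lemma 1 it forces $x'=x^*$, so its solution set is nonempty and compact. On this set, $\sum_e(\ell_e-\ell'_e)=F(x)-F^*>0$. There are $O(N)$ variables and constraints. Lemma 4 therefore gives $F(x)-F^*\ge(NH)^{-2^{O(N)}}$ whenever $\|x-x^*\|=1$. By convexity the same holds when $\|x-x^*\|\ge1$. Combining this with (i) proves (ii). □

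On the instances of Theorem 1, this run therefore attains a nearly optimal length after polynomially many iterations. It needs doubly exponentially many to approach the Steiner points.

Our last theorem applies to every algorithm. Its proof uses one junction to discard a negative output, and a crossing of two almost parallel edges to magnify a positive one.

**Theorem 3.** *Fix $c<1/2$. Given a square formula with value $V$, one can compute in polynomial time a full Steiner topology on distinct points of $\mathbb Z^2$, a Steiner vertex $Y$ and a rational number $m$ with the following properties. The shortest placement is unique. In it, the abscissa of $Y$ is greater than $m+c\cdot\mathrm{diam}$ if $V>0$, and less than $m-c\cdot\mathrm{diam}$ otherwise.*

**Proof.** By Lemma 5 we may assume that the formula is normal. Choose $s$, polynomial in the input size and larger than a constant depending on $c$, so that there are at most $s$ nodes and the coefficients have a common denominator at most $2^s$. By (4), $|V|\ge2^{-s2^s}$.

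Take $h=2s$ and choose the scales to make the terminals distinct. Let $R$ be an integer, polynomial in $s$, such that the disc of radius $R-1$ about the origin contains the terminals of $\mathcal N(L)$ and $\mathcal S_{5s}(L)$ other than $(L,0)$. Let $\Lambda\ge5R$ be an integer multiple of $R$, with a factor depending only on $c$, such that

$$\Lambda-3R-1>2c(\Lambda+6R). \tag{15}$$

Put

$$P_1=(2R,0),\qquad P_1'=(2R,1),\qquad P_2=(3R,0),\qquad P_3=(\Lambda,0).$$

Choose one $\varepsilon=2^{-O(s)}$ that keeps the terminals distinct and is small for $\mathcal N(2R)$, $\mathcal N(\Lambda)$ and $\mathcal S_{5s}(\Lambda-R)$. By Lemma 7, in each of the first two networks $a_2$ has the sign of $V$, and $|a_2|\ge2^{-2^{4s}}$.

Reflect $\mathcal S_{5s}(\Lambda-R)$ in a vertical line so that its root string starts at $(\Lambda+2R,0)$ and ends at $P_2$. Call this network $\mathcal S'$ and its last hub $a'$. Then $a'_1>\Lambda$, and (13) gives $0<a'_2\le2^{-2^{5s}}$.

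We join $\mathcal N(\Lambda)$ and $\mathcal S'$ into one tree:

1. Replace the edge $aP_3$ by a path $a,Y_1,Y_2,P_3$.
2. Replace the edge $a'P_2$ by a path $a',Z_2,P_2$.
3. Add a vertex $Z_1$ adjacent to the terminals $P_1$ and $P_1'$.
4. Add the edges $Y_1Z_1$ and $Y_2Z_2$.

All terminals are distinct, and their diameter is at most $\Lambda+6R$.

**Case I:** $V>0$. Place the hubs optimally for $\mathcal N(\Lambda)$ and $\mathcal S'$. The segment $[a,P_3]$ meets $[P_1,P_1']$ in one point.

At abscissa $\Lambda-1$, the height of $[a,P_3]$ is at least $a_2/\Lambda>a_2'$, so it lies above $[a',P_2]$. At abscissa $\Lambda$ it lies below. The two segments therefore cross once, at an abscissa in $(\Lambda-1,\Lambda)$.

Put $Y_1=Z_1$ at the first crossing and $Y_2=Z_2$ at the second. The total length is the sum of the two separate minima plus one. By the triangle inequality this is the minimum, and equality forces exactly this placement. It is certified with zero forces on $Y_1Z_1$ and $Y_2Z_2$.

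**Case II:** $V<0$. Place the hubs optimally for $\mathcal N(2R)$ and $\mathcal S'$. Put $Y_1=Z_1=P_1$ and $Y_2=Z_2=P_2$. The unit vector from $P_1$ to $a$ is $(-\sqrt{1-\phi^2},-\phi)$ with $0<\phi\le1/2$.

Give each edge of positive length its unit direction as force. Let $Z_2P_2$ balance $Z_2a'$. With $g=(\sqrt{1-\phi^2}-1,\ \phi)$, set

$$z_{Y_1Z_1}=g,\qquad z_{Z_1P_1}=g-e_2,\qquad z_{Y_2Z_2}=0.$$

Every free vertex is balanced. Moreover $\|g\|<1$ and $\|g-e_2\|^2\le\phi^4+(1-\phi)^2<1$.

By Lemma 1 this placement is shortest, and every shortest placement has $Y_1=Z_1=P_1$ and $Y_2=Z_2$. With these identities, the triangle inequality forces the hubs to be optimal for $\mathcal N(2R)$ and $\mathcal S'$. It also forces $Y_2\in[P_1,P_3]\cap[a',P_2]=\{P_2\}$. So the shortest placement is unique.

In both cases the pair resultants at the hubs are those of Lemma 6, so Lemma 2 applies. Take $Y=Y_2$ and $m=(\Lambda+3R-1)/2$. The required separation follows from (15). Clearing denominators gives integer terminals with polynomially many bits. □

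**Remark 1.** The constant $1/2$ is sharp. The Steiner points of a unique shortest placement lie in the convex hull of the terminals. So the midpoint of the range of the terminal abscissae always has error at most $\mathrm{diam}/2$.

## 4. Application

We apply Theorem 3 to three problems for which no deterministic polynomial-time algorithm is known. All integers are written in binary.

- *Square-root sum* [7,14]: given positive integers $a_1,\dots,a_n,k$, decide whether $\sum_i\sqrt{a_i}\ge k$. This problem is not known to be in NP.
- *Comparison of products of powers* [15]: given positive integers, decide whether $\prod_ia_i^{b_i}>\prod_ic_i^{d_i}$.
- *Formula identity testing* [16]: decide whether an arithmetic formula over $\mathbb Z$ computes the zero polynomial.

**Corollary 1.** *Fix $c<1/2$. Suppose that a deterministic polynomial-time algorithm estimates the abscissa of a specified Steiner point within $c\cdot\mathrm{diam}$ on all full Steiner topologies with distinct terminals in $\mathbb Z^2$ and a unique shortest placement. Then the three problems above are in P.*

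**Proof.** By Theorem 3, we can decide in polynomial time whether a square formula is positive. The identity $4VW=(V+W)^2-(V-W)^2$ uses each factor twice. Hence an arithmetic formula of logarithmic depth, whose inputs are square formulas, can be converted into a square formula of polynomial size.

*Products of powers.* Expand the exponents in binary. Each side is then a product of numbers $a^{2^j}$, which can be multiplied in a balanced tree.

*Identity testing.* Let the formula have bit size $s\ge2$. Its degree is at most $s$ and its coefficients are at most $2^s$ in modulus. Substitute $2^{2^{is}}$ for the $i$th variable. This is Kronecker substitution followed by evaluation at $2^{2^s}$, a point beyond Cauchy's root bound. So the result is zero exactly when the polynomial is zero. The formula can be rebalanced to logarithmic depth in polynomial time [17], and we test whether its square is positive.

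*Square-root sum.* We follow Tiwari's use of Newton's method [18], written so that it fits a formula. For an integer $a\ge1$, put

$$G_0=2a,\qquad G_{j+1}=G_j^2-2(a^2-a)^{2^j},\qquad G_j'=2G_0G_1\cdots G_{j-1}.$$

Each $G_j$ has a square formula with $O(j^2)$ nodes. Induction gives

$$G_j=(a+\sqrt a)^{2^j}+(a-\sqrt a)^{2^j},\qquad\sqrt a\,G'_j=(a+\sqrt a)^{2^j}-(a-\sqrt a)^{2^j}.$$

With $\kappa=(\sqrt a-1)/(\sqrt a+1)\le1-1/\sqrt a$, it follows that

$$0\le\frac{G_j}{G_j'}-\sqrt a=\frac{2\sqrt a\,\kappa^{2^j}}{1-\kappa^{2^j}}. \tag{16}$$

Put $W=k+\sum_ia_i$. The algebraic integer $\sum_i\sqrt{a_i}-k$ has degree at most $2^n$, and its conjugates have modulus at most $W$. If it is nonzero, its modulus is therefore at least $W^{-2^n}$.

For some $j=n+O(\log W)$, the errors (16) sum to less than $W^{-2^n}$. Then $\sum_i\sqrt{a_i}\ge k$ holds exactly when the integer

$$\sum_iG_j(a_i)\prod_{l\ne i}G'_j(a_l)-k\prod_lG'_j(a_l)+1$$

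is positive. This expression is an arithmetic formula of logarithmic depth in the numbers $G_t(a_i)$. □

## 5. Conclusions

On the planar network problem used to test the method of [3], the worst-case number of iterations needed to come within distance one of the Steiner points is $2^{2^{\Theta(N)}}$. This holds for polynomially bounded integer terminals and a unique solution, with the parameters of Theorem 2. Theorem 1 shows that no parameter choice with $\Gamma$ bounded independently of $N$ improves this order.

A different algorithm cannot locate the Steiner points in polynomial time, even coarsely, unless the three problems of Section 4 are in P. Thus the polynomial-time result of Xue and Ye [4] for the length does not extend to the positions under the same proviso.

Our examples use junctions at which several Steiner points merge, and they are not Steiner minimal trees. They also evaluate formulas rather than circuits. We do not know whether the planar problem is hard for PosSLP, the sign problem for general arithmetic circuits [14].
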